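# The Hyperparameter Cost of Representation Learning in Wide Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide random deep network is close to a Gaussian process, and a Gaussian process with a fixed kernel learns no representation. In practice, however, the kernel has hyperparameters that are learnt from data. We determine how much information they must carry to recover what has been lost. The target is a network of any fixed depth drawn from the standard Gaussian prior, with widths and sample size polynomial in the input dimension $d$. The family of kernels and the tuning method are arbitrary. Given enough data, there are two thresholds. To improve at all on the best fixed kernel takes order $dH_*$ nats, where $H_*$ is the narrowest hidden width. To reach small error takes order $N$ nats, where $N$ is the number of weights, however large the polynomial sample size. Type II maximum likelihood attains both thresholds. For networks of fixed width we find the exact limiting error at every budget. The two thresholds rest on an information inequality for Wiener chaos, which converts the rate at which a network becomes Gaussian into a cost in hyperparameters.

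## 1 Introduction

Neal (1996) showed that a random network with one wide hidden layer is approximately a Gaussian process. Matthews et al. (2018) and Lee et al. (2018) extended this to deep networks. The limit makes Bayesian inference tractable, but it discards the ability to learn features, as Neal and MacKay (2003) both pointed out. Lower bounds for fixed kernels have since confirmed that the loss is real.

Gaussian processes are seldom used with a fixed kernel. Length scales, relevance weights, input warpings and whole feature maps are fitted to the data. Matthews et al. (2018, Section 7) raised this objection to their own conclusions. They suggested that a few learnt hyperparameters would not give the benefits of representation learning, and left aside what happens when there are many.

The question is necessarily quantitative. Conditional on its hidden weights, a finite network is itself a Gaussian process, so sufficiently many hyperparameters do recover the network. We ask whether some better designed family of kernels could manage with far fewer.

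### 1.1 Our contributions

We measure hyperparameters by the information $B$ that they carry, and optimise over all families of kernels and all ways of tuning them.

Our main result, Theorem 3, concerns wide networks of any fixed depth. A budget $B=o(dH_*)$ gives no asymptotic improvement over a fixed kernel, even when there are enough data to learn the network. Any positive multiple of $dH_*$ gives a strict improvement. Small error requires $B$ of the order of the total number of weights, and this order suffices. Thus, in this setting, the suggestion of Matthews et al. holds with "a few" replaced by "a small fraction of the size of the network". Corollary 4 covers continuous hyperparameters with an arbitrary hyperprior.

Theorem 5 treats networks of fixed width, and more generally any function of finitely many random projections. It gives the exact limiting risk for every budget $B=\beta d$ as a finite-dimensional variational problem.

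### 1.2 Related work

Lower bounds for a single kernel correspond to $B=0$. Ghorbani et al. (2021) showed that in high dimension rotation-invariant kernels learn only a low-degree polynomial part of the target. Dimension arguments extend such bounds to arbitrary fixed kernels (Allen-Zhu and Li, 2019; Kamath et al., 2020; Abbe et al., 2022), and we use their reduction from kernels to subspaces. Giordano et al. (2022) proved that every fixed mean-zero Gaussian process prior is suboptimal for certain compositional functions. They note that their results do not cover learnt feature maps. Approximation by the best member of a finite library of subspaces was introduced, for worst-case smoothness classes, by Temlyakov (1998).

In the other direction, particular learnt kernels are known to beat fixed ones. Examples are deep kernel learning (Wilson et al., 2016), empirically, and the kernel of a network after a few gradient steps (Ba et al., 2022; Dandi et al., 2024). Our lower bounds apply to every such construction with a given budget. Camilli et al. (2025) show that Bayes-optimal learning of a deep network reduces to a linear model when the sample size is at most slightly larger than the widths. We allow any polynomial sample size. Rate-distortion upper bounds for learning networks appear in Jeon and Van Roy (2022), and Theorem 3(d) is in that spirit.

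The proofs use the drift of Föllmer (1985), the fourth moment identity of Nualart and Peccati (2005), and the fact that fourth cumulants of a random network are of the order of the inverse width (Yaida, 2020; Hanin, 2024). Lemma 10 is an elementary relative of the low-entropy decompositions of Eldan (2020) and El Alaoui and Montanari (2021). A different decomposition with sub-Gaussian components is given by Wang (2026).

## 2 Learnt hyperparameters in the deep wide limit

### 2.1 The network and the data

Inputs are uniform on the unit sphere of $\mathbb R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the corresponding $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The network has $D$ hidden layers of widths $H_1,\dots,H_D$, and we set $H_0=d$ and $H_{D+1}=1$. Its activations are

$$f^{(1)}(x)=\sqrt{C_w}\,W^{(1)}x+\sqrt{C_b}\,b^{(1)},$$

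$$f^{(\mu+1)}(x)=\sqrt{C_w/H_\mu}\;W^{(\mu+1)}\phi\big(f^{(\mu)}(x)\big)+\sqrt{C_b}\,b^{(\mu+1)},\qquad \mu=1,\dots,D. \tag{1}$$

Here $C_w>0$ and $C_b\ge0$, and all weights and biases are independent standard normals. We collect them in $\theta\in\mathbb R^N$. The output is $f=f^{(D+1)}$, and $H_*=\min_{1\le\mu\le D}H_\mu$.

The limiting covariance is a function of $s=x\cdot x'$. It is given by $K_1(s)=C_ws+C_b$ and $K_{\mu+1}(s)=C_w\mathbb E[\phi(u)\phi(u')]+C_b$, where $u,u'$ are centred normals with variance $q_\mu=K_\mu(1)$ and covariance $K_\mu(s)$. Hermite expansion gives $K_{D+1}(s)=\sum_kp_ks^k$ on $[-1,1]$, with $p_k\ge0$. Put

$$\tau_\ell=\sum_{k>\ell}p_k .$$

Let $h_k(u,t)=t^{k/2}\mathrm{He}_k(u/\sqrt t)/\sqrt{k!}$, which is a polynomial in $(u,t)$, and let $h_k(u)=h_k(u,1)$. Define $a_{\mu,k}=\mathbb E[\phi(\sqrt{q_\mu}Z)h_k(Z)]$ for standard normal $Z$.

**Definition 1 (Admissible nonlinearity).** *A nonlinearity $\phi$ is admissible if it is continuous, is not affine, obeys a linear envelope $|\phi(u)|\le C(1+|u|)$, and has $a_{\mu,1}\ne0$ for $1\le\mu\le D$.*

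The last condition holds for every non-constant monotone function. The ReLU, sigmoid, tanh, ELU and SELU are therefore admissible. An admissible $\phi$ is not a polynomial, so for each $\mu$ infinitely many $a_{\mu,k}$ are non-zero.

We observe $y_i=f(x_i)+\sigma\epsilon_i$ for $i=1,\dots,P$. The inputs are independent and uniform, the $\epsilon_i$ are independent standard normals, and $\sigma>0$ is fixed. Throughout,

$$P=\lfloor d^\kappa\rfloor,\qquad \kappa>1\text{ fixed and not an integer},\qquad \ell=\lfloor\kappa\rfloor .$$

### 2.2 Definition of the hyperparameter budget

One real number can encode a whole network, so a bare count of hyperparameters cannot give a lower bound. We count information.

**Definition 2 (Tuned kernel method).** *A tuned kernel method with budget $B$ has a family of at most $e^B$ pairs $(m_\lambda,K_\lambda)$ of mean functions and kernels. The family may depend on the architecture and the training inputs. From the data, by any possibly randomised rule, the method selects an index $\hat\lambda$ and a predictor $\hat f\in V_{\hat\lambda}$, where*

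$$V_\lambda=\operatorname{span}\{m_\lambda,K_\lambda(x_1,\cdot),\dots,K_\lambda(x_P,\cdot)\}\subset L^2 .$$

*We write $R(B)$ for the infimum of the risk $\mathbb E\|\hat f-f\|^2$ over all such methods.*

A Gaussian process posterior mean lies in $V_\lambda$, whatever the likelihood. The definition thus includes type II maximum likelihood, cross-validation and gradient-based kernel learning. A kernel with $n$ hyperparameters, each stored to $b$ bits, has $B=nb\log2$.

### 2.3 The two thresholds

**Theorem 3.** *Consider the network (1) with fixed depth and an admissible nonlinearity. Suppose that $d^{1/\alpha}\le H_\mu\le d^\alpha$ for $1\le\mu\le D$ and some fixed $\alpha\ge1$. As $d\to\infty$:*

*(a) If $B=o(dH_*)$ and $B=o(d^{\ell+1})$, then $R(B)\to\tau_\ell$.*

*(b) If $dH_*=o(P)$, then $\limsup R(\beta dH_*)<\tau_\ell$ for every $\beta>0$.*

*(c) There is $c>0$ such that $\liminf R(cN)\ge c$.*

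*(d) If $N=o(P)$, then for every $\varepsilon>0$ there is $C$ such that $\limsup R(CN)\le\varepsilon$.*

*The upper bounds are attained by Gaussian process regression with type II maximum likelihood.*

The value $\tau_\ell$ is the familiar plateau of untuned kernels. The second hypothesis of (a) follows from the first when $dH_*=o(P)$, so (a) and (b) match. If $D\ge2$ and all hidden layers have width $H\ge d$, the two thresholds are $dH$ and $H^2$.

**Corollary 4 (Hierarchical Gaussian processes).** *Place any hyperprior $\pi$ on any family of Gaussian processes, finite or not, and set $B=\mathbb E\,\mathrm{KL}(\pi(\cdot\mid\mathrm{data})\,\|\,\pi)$. The lower bounds in (a) and (c) hold for the risk of a draw from the posterior.*

*Let $\hat\lambda$ be a draw from the hyperposterior, and let $\hat f_{\hat\lambda}$ be the posterior mean given $\hat\lambda$. If $\mathbb E\|\hat f_{\hat\lambda}\|^2$ stays bounded, the lower bounds also hold for the overall posterior mean, with $c$ depending on the bound.*

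*By contrast, the posterior mean of the finite Bayesian network has vanishing risk whenever $N=o(P)$.*

The proofs are in Section 4. We first look at a case where the whole curve $R(B)$ can be computed.

## 3 The exact trade-off for networks of fixed width

Fix $H$ and a measurable function $\Psi:\mathbb R^H\to\mathbb R$ of polynomial growth. Let $f(x)=\Psi(Wx)$, where $W$ is an $H\times d$ standard normal matrix. For example, $\Psi$ may be everything above the first weight matrix of a fixed network of any depth. Define $R(B)$ as before.

For a symmetric matrix $0\preceq Q\preceq I$, let $a\sim\mathcal N(0,Q)$ and $b\sim\mathcal N(0,I-Q)$ be independent, and set

$$\mathcal E_\ell(Q)=\inf_p\ \mathbb E\big(\Psi(a+b)-p(a,b)\big)^2 .$$

The infimum is over polynomials of any degree in $a$ and of degree at most $\ell$ in $b$.

**Theorem 5.** *For every $\beta\ge0$,*

$$\lim_{d\to\infty}R(\beta d)=\min\big\{\mathcal E_\ell(Q):\ 0\preceq Q\preceq I,\ \det(I-Q)\ge e^{-2\beta}\big\}.$$

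*Type II maximum likelihood attains this value to any prescribed accuracy.*

So the best use of the hyperparameters is to store a noisy copy of the first-layer weights. The kernel then fits a polynomial of degree $\ell$ in the part of the activations that the copy misses.

For a single unit, $\Psi=\sum_k\hat\Psi_kh_k$, the formula reads

$$\lim_{d\to\infty}R(\beta d)=\sum_k\hat\Psi_k^2\,\Pr\big(\mathrm{Binomial}(k,e^{-2\beta})>\ell\big).$$

For the ReLU, $\hat\Psi_k^2$ is of order $k^{-5/2}$ for even $k$ and vanishes for odd $k\ge3$. The risk is then of order $e^{-3\beta}$ as $\beta\to\infty$, for every $\ell\ge1$. Multiplying the sample size by a power of $d$ changes only the constant.

Theorem 5 is proved in Section 5.

## 4 Proof of the main theorem

We begin with an outline. Write $\Pi$ for the orthogonal projection onto $V_{\hat\lambda}$. For any test function $\psi$,

$$\|\hat f-f\|^2\ge\|f-\Pi f\|^2\ge2\langle f,\psi\rangle-\|\psi\|^2-2\|f\|\,\|\Pi\psi\|. \tag{2}$$

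We therefore seek a $\psi$ that correlates with $f$ and is nearly orthogonal to the selected subspace. Proposition 7 proves near orthogonality when $\psi$ is a Wiener chaos in one weight matrix. For (a), $\psi$ is the high-order part of $f$ in the first-layer weights. For (c), it is the output of an auxiliary network that isolates the largest weight matrix. The upper bounds use random codebooks.

We need the following form of the Gaussian process limit, proved in Appendix A.

**Lemma 6 (Covariance recursion).** *Fix a positive semidefinite matrix $\Sigma_1$. Given $\Sigma_\mu$, draw $u_1,\dots,u_{H_\mu}$ independently from $\mathcal N(0,\Sigma_\mu)$ and set*

$$\Sigma_{\mu+1}=H_\mu^{-1}\sum_jG_\mu(u_j,\Sigma_\mu).$$

*Here each $G_\mu$ is continuous and polynomially bounded, with positive semidefinite values. Let $\Sigma_1^*=\Sigma_1$ and $\Sigma^*_{\mu+1}=\mathbb E\,G_\mu(u,\Sigma_\mu^*)$ for $u\sim\mathcal N(0,\Sigma^*_\mu)$.*

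*Then $\Sigma_\mu\to\Sigma_\mu^*$ in every $L^p$, $p<\infty$, as $H_*\to\infty$. If the $G_\mu$ are polynomials, then $\mathbb E\,q(\Sigma_{D+1})=q(\Sigma^*_{D+1})+O(1/H_*)$ for every polynomial $q$.*

The lemma applies to finitely many networks with shared or entrywise correlated weights, evaluated at finitely many inputs. The matrix $\Sigma_\mu$ is the covariance of their activations at one unit of layer $\mu$, given the earlier layers. The outputs are conditionally normal, so their mixed moments are expectations of polynomials in $\Sigma_{D+1}$. The inputs enter only through their inner products, so no constant depends on $d$.

### 4.1 An information inequality for Wiener chaos

For a standard normal vector $Z\in\mathbb R^n$, let $\mathcal I_k$ be the linear map on $(\mathbb R^n)^{\otimes k}$ that symmetrises its argument and sends $v^{\otimes k}$ to $\sqrt{k!}\,h_k(v\cdot Z,|v|^2)$. Then $\mathbb E\,\mathcal I_k(T)^2\le k!|T|^2$, with equality for symmetric $T$.

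Write $\otimes_r$ for contraction over $r$ indices. For symmetric tensors we use two standard facts (Nourdin and Peccati, 2012, Theorem 2.7.10 and Lemma 5.2.4):

$$\mathcal I_k(S)\,\mathcal I_k(T)=\sum_{r=0}^kr!\binom kr^2\mathcal I_{2k-2r}(S\otimes_rT), \tag{3}$$

$$\sum_{r=1}^{k-1}|T\otimes_rT|^2\le\mathbb E\,\mathcal I_k(T)^4-3\big(\mathbb E\,\mathcal I_k(T)^2\big)^2. \tag{4}$$

**Proposition 7.** *Let $A\in L^2\otimes(\mathbb R^n)^{\otimes k}$ be symmetric in its last $k\ge1$ indices, and let $F=\mathcal I_k(A)$, a random element of $L^2$. For $1\le s\le k$, regard $A$ as an operator $A_s$ from $(\mathbb R^n)^{\otimes s}$ to $L^2\otimes(\mathbb R^n)^{\otimes(k-s)}$, and put $\Lambda_s=|A_s^*A_s|$.*

*Let $\lambda$ be a random variable whose mutual information with $Z$ is at most $B$. Let $\Pi$ project onto a subspace of $L^2$ that is determined by $\lambda$ and has dimension at most $J$. Then*

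$$\mathbb E\|\Pi F\|^2\le C_k\Big(\sqrt J\,\Lambda_k+\sqrt B\sum_{s=1}^k\Lambda_s\Big),$$

*where $C_k$ depends only on $k$.*

**Proof.** Realise $Z$ as the endpoint $Z_1$ of a Brownian motion $(Z_t)$ that is conditionally independent of $\lambda$ given $Z_1$. Let $\mathcal G_t$ be generated by $\lambda$ and the path up to time $t$, and put

$$u_t=\frac{\mathbb E[Z_1-Z_t\mid\mathcal G_t]}{1-t}.$$

Föllmer's theorem (Föllmer, 1985; Lehec, 2013), applied conditionally on $\lambda$, states that $\tilde Z_t=Z_t-\int_0^tu_s\,ds$ is a $\mathcal G_t$-Brownian motion and that

$$\tfrac12\int_0^1\mathbb E|u_t|^2dt=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid\lambda)\,\|\,\mathcal N(0,I)\big)\le B.$$

The drift also cannot concentrate in a few directions. By conditional Jensen, $M_t=\mathbb E[u_tu_t^\top\mid Z_t]\preceq I/(1-t)$. Hence

$$\mathbb E|M_t|^2\le\frac{\mathbb E|u_t|^2}{1-t}. \tag{5}$$

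For $0\le j\le k$, define $F_j(t)\in L^2\otimes(\mathbb R^n)^{\otimes(k-j)}$ linearly in $A$, by sending $g\otimes v^{\otimes k}$ to

$$g\otimes v^{\otimes(k-j)}\;h_j(v\cdot Z_t,t|v|^2)/\sqrt{j!}.$$

Then $F_0=A$ and $F=k!\,F_k(1)$. For $j\ge1$ we have $F_j(0)=0$, and Itô's formula gives

$$dF_j=F_{j-1}\,dZ_t=F_{j-1}\,d\tilde Z_t+F_{j-1}u_t\,dt .$$

Let $\Pi$ act on the $L^2$ factor, and set $e_j=\sup_{t\le1}(\mathbb E\|\Pi F_j(t)\|^2)^{1/2}$. Since $\Pi$ is $\mathcal G_0$-measurable, the Itô isometry and Minkowski's inequality give

$$e_j\le e_{j-1}+\int_0^1\big(\mathbb E\|F_{j-1}(t)u_t\|^2\big)^{1/2}dt. \tag{6}$$

Regard $F_{j-1}(t)$ as an operator on $\mathbb R^n$, and let $\Gamma_t=F_{j-1}(t)^*F_{j-1}(t)$. This $n\times n$ matrix is a function of $Z_t$. By (3), it is a sum over $r=0,\dots,j-1$ of matrix-valued chaoses in $Z_t/\sqrt t$. Up to a bounded factor, the coefficient tensor of the $r$th term is $A$ contracted with itself over $L^2$ and over $k-j+r$ further indices. That tensor has norm $\Lambda_{j-r}$. Writing $\Lambda=\sum_s\Lambda_s$, we obtain $(\mathbb E|\Gamma_t|^2)^{1/2}\le C_k\Lambda$.

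By Cauchy–Schwarz and (5),

$$\mathbb E\|F_{j-1}(t)u_t\|^2=\mathbb E\operatorname{tr}(\Gamma_tM_t)\le C_k\Lambda\Big(\frac{\mathbb E|u_t|^2}{1-t}\Big)^{1/2}.$$

Since $(1-t)^{-1/3}$ is integrable, Hölder's inequality bounds the integral in (6) by $C_k\Lambda^{1/2}B^{1/4}$. Finally,

$$e_0^2=\mathbb E\operatorname{tr}(\Pi A_kA_k^*)\le\sqrt J\,\Lambda_k.$$

Summing (6) over $j$ proves the result. ∎

We apply the proposition with $Z$ equal to one weight matrix and $A(x)=T\otimes\zeta(x)^{\otimes k}$. Here $T$ is a symmetric tensor on the row indices and $\zeta(x)$ is a vector on the column indices. For independent inputs $x,x'$, the definition gives

$$\Lambda_s^2=|T\otimes_{k-s}T|^2\ \mathbb E_{x,x'}\Big[\big(|\zeta(x)||\zeta(x')|\big)^{2(k-s)}\big(\zeta(x)\cdot\zeta(x')\big)^{2s}\Big]. \tag{7}$$

Both $T$ and $\zeta$ may depend on the other network parameters. We condition on those parameters and on the training inputs. The conditional mutual information between the weight matrix and $\hat\lambda$ has average at most $B$. By Cauchy–Schwarz, the proposition then holds with $J=P+1$ and with each $\Lambda_s$ replaced by $(\mathbb E\Lambda_s^2)^{1/2}$.

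### 4.2 The lower bound in part (a)

Write $f(x)=\Psi(W^{(1)}x)$, where $\Psi$ depends on the remaining parameters. Let $\Psi=\sum_k\Psi_k$ be its Hermite decomposition on $\mathbb R^{H_1}$, and let $f_k(x)=\Psi_k(W^{(1)}x)$. Each $f_k$ is a polynomial in $x$ of degree at most $k$, and

$$\mathbb E[f(x)f(x')]=\sum_k\mathbb E\|f_k\|^2\,(x\cdot x')^k. \tag{8}$$

By Lemma 6, these power series converge to $K_{D+1}$ on $[0,1]$. Their coefficients are non-negative, so each coefficient converges, as does their sum. For $\psi=f_{>\ell}=\sum_{k>\ell}f_k$ it follows that

$$\mathbb E\langle f,\psi\rangle=\mathbb E\|\psi\|^2\to\tau_\ell .$$

By (2), it remains to show that $\mathbb E\|\Pi f_{>\ell}\|^2\to0$.

*Reduction to polynomials.* Let $\tilde f$ have the same parameters as $f$, with a polynomial nonlinearity $\phi_\mu$ in layer $\mu$. Let $(u_\mu,\tilde u_\mu)$ be the limiting normal pair of activations given by Lemma 6. Then $u_1=\tilde u_1$ and

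$$\mathbb E(u_{\mu+1}-\tilde u_{\mu+1})^2=C_w\,\mathbb E\big(\phi(u_\mu)-\phi_\mu(\tilde u_\mu)\big)^2.$$

Choose each $\phi_\mu$ in turn within $\eta$ of $\phi$ in $L^2(\mathrm{Law}(\tilde u_\mu))$. Continuity and the linear envelope show, by induction on $\mu$, that these differences vanish as $\eta\to0$. We can therefore make $\lim\mathbb E\|f-\tilde f\|^2$ arbitrarily small.

Both $\Pi$ and the map $f\mapsto f_{>\ell}$ are contractions in mean square. It thus suffices to treat polynomial nonlinearities, which we assume for the rest of this subsection. Then $\Psi$ has degree at most some $L$ that does not depend on the widths.

*The contractions are small.* Fix $k$ with $\ell<k\le L$, and write $\Psi_k=\mathcal I_k(T)$. Choose distinct $\rho_0,\dots,\rho_L\in(0,1)$ and numbers $\gamma_i$ with $\sum_i\gamma_i\rho_i^j=\mathbf 1\{j=k\}$ for $0\le j\le L$. Set

$$Y(z,z')=\sum_i\gamma_i\,\Psi\Big(\rho_iz+\sqrt{1-\rho_i^2}\,z'\Big).$$

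Mehler's formula gives $\Psi_k(z)=\mathbb E_{z'}Y(z,z')$ for standard normal $z'$. For independent standard normal vectors $z,\bar z,z_1,\dots,z_4$, therefore,

$$\mathbb E\,\Psi_k(z)^4=\mathbb E\prod_{i=1}^4Y(z,z_i),$$

$$\mathbb E\big(\mathbb E_z\Psi_k(z)^2\big)^2=\mathbb E\big[Y(z,z_1)Y(z,z_2)Y(\bar z,z_3)Y(\bar z,z_4)\big].$$

Take these six vectors to be columns of $W^{(1)}$. Each $Y$ is then a fixed linear combination of network outputs at fixed unit inputs. By Lemma 6, both expectations are within $O(1/H_*)$ of their Gaussian process values.

Let $\tilde K(s)=\sum_{j\le L}\tilde p_js^j$ be the limiting kernel. In the limit, two distinct factors with the same first argument have covariance $\sum_{i,j}\gamma_i\gamma_j\tilde K(\rho_i\rho_j)=\tilde p_k$. Two factors with different first arguments have covariance $(\sum_i\gamma_i)^2\tilde K(0)=0$. The Gaussian values are thus $3\tilde p_k^2$ and $\tilde p_k^2$. By (4),

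$$\mathbb E|T|^4=O(1),\qquad\mathbb E|T\otimes_rT|^2=O(1/H_*)\quad(1\le r<k).$$

*Conclusion.* Use (7) with $\zeta(x)=x$ and $\mathbb E(x\cdot x')^{2s}=O(d^{-s})$. Proposition 7 gives

$$\mathbb E\|\Pi f_k\|^2\le C\Bigg(\sqrt{\frac{P+B}{d^k}}+\sqrt{\frac B{dH_*}}\Bigg).$$

This tends to zero for each of the finitely many $k>\ell$. ∎

### 4.3 Part (c)

Choose $\mu\in\{1,\dots,D\}$ maximising $H_\mu H_{\mu-1}$, so that $N=O(H_\mu H_{\mu-1})$. By passing to subsequences we may assume that $\mu$ does not depend on $d$.

*A probe network.* For positive integers $r_1,\dots,r_D$, define a network that shares its weights with $f$:

$$\zeta^{(0)}=x,\qquad\zeta_j^{(\nu)}=H_\nu^{-1/2}\,h_{r_\nu}\big((W^{(\nu)}\zeta^{(\nu-1)})_j,\,|\zeta^{(\nu-1)}|^2\big),\qquad g=W^{(D+1)}\zeta^{(D)}. \tag{9}$$

Apply Lemma 6 to $f$ and $g$ together. The activations of the probe have limiting variance one. Their limiting covariances with the activations of $f$ obey

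$$c_1=\sqrt{C_w},\qquad c_{\nu+1}=\sqrt{C_w}\,a_{\nu,r_\nu}\big(c_\nu/\sqrt{q_\nu}\big)^{r_\nu}. \tag{10}$$

Thus $\mathbb E\|g\|^2\to1$ and $\mathbb E\langle f,g\rangle\to c_{D+1}$.

Choose $r_\mu=k>\alpha\max(\kappa,2\alpha)$ with $a_{\mu,k}\neq0$. If $\mu\ge2$, choose $r_{\mu-1}\ge\alpha^2$ with $a_{\mu-1,r_{\mu-1}}\ne0$. Set every other $r_\nu$ to one. By admissibility, $c_{D+1}\ne0$.

*The layers above $\mu$.* These layers are linear. As a function of $W^{(\mu)}$, we therefore have $g(x)=\mathcal I_k(T\otimes\zeta^{(\mu-1)}(x)^{\otimes k})$, where

$$T=\frac1{\sqrt{k!}}\sum_it_i\,\mathbf e_i^{\otimes k},\qquad t=\frac{W^{(D+1)}\cdots W^{(\mu+1)}}{\sqrt{H_D\cdots H_\mu}}, \tag{11}$$

and the $\mathbf e_i$ are the coordinate vectors. Given the matrices above $W^{(\mu+1)}$, the $t_i$ are independent centred normals. Their variance is $1/H_\mu$ times a variable with bounded moments. Hence $\mathbb E|T|^4=O(1)$, and for $1\le r<k$,

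$$\mathbb E|T\otimes_rT|^2\le\mathbb E\sum_it_i^4=O(1/H_\mu).$$

*The layers below $\mu$.* Let $\omega_\nu=\zeta^{(\nu)}(x)\cdot\zeta^{(\nu)}(x')$ for independent inputs. Given the inputs and the earlier layers, $\omega_\nu$ is an average of $H_\nu$ independent terms with mean $\omega_{\nu-1}^{r_\nu}$. The norms $|\zeta^{(\nu)}|$ have bounded moments by Lemma 6. The Marcinkiewicz–Zygmund inequality gives, for $p\ge2$,

$$\|\omega_\nu\|_{L^p}\le\|\omega_{\nu-1}\|_{L^{pr_\nu}}^{r_\nu}+O(H_\nu^{-1/2}),\qquad\|\omega_0\|_{L^p}=O(d^{-1/2}).$$

Every $\omega_\nu$ is therefore $O(d^{-1/(2\alpha)})$ in every $L^p$. When $\mu\ge2$, the choice of $r_{\mu-1}$ improves this to

$$\|\omega_{\mu-1}\|_{L^p}=O\big(d^{-\alpha/2}+H_{\mu-1}^{-1/2}\big)=O\big(H_{\mu-1}^{-1/2}\big).$$

The last bound also holds for $\mu=1$, since $H_0=d$.

*Conclusion.* By (7) and Hölder's inequality, $\mathbb E\Lambda_s^2=O(1/N)$ for $s<k$, and $\mathbb E\Lambda_k^2=O(d^{-k/\alpha})$. Our choice of $k$ makes $(P+N)d^{-k/\alpha}\to0$. Proposition 7 now gives, for $B\le N$,

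$$\mathbb E\|\Pi g\|^2\le C\sqrt{B/N}+o(1).$$

Taking $\psi=c_{D+1}g$ in (2) yields

$$R(B)\ge c_{D+1}^2-C'(B/N)^{1/4}-o(1),$$

which proves (c). ∎

### 4.4 The upper bounds

We use two lemmas, proved in Appendix A. Both require only that $\mathbb Ef(x)^8$ be bounded uniformly in $d$, which holds for all our targets. The first is the usual random coding argument of rate-distortion theory (Cover and Thomas, 2006).

**Lemma 8 (Codebooks).** *Let $\xi$ be a random variable whose law given $\theta$ has density $e^{\iota(\theta,\xi)}$ with respect to a probability measure that does not depend on $\theta$. Let $S(\xi)\subset L^2$ be a finite-dimensional subspace determined by $\xi$. Suppose that $\Pr(\iota\le B')\to1$ and $B-B'\to\infty$. Then there are at most $e^B$ points $\xi_\lambda$ such that*

$$\mathbb E\min_\lambda\operatorname{dist}(f,S(\xi_\lambda))^2\le\mathbb E\operatorname{dist}(f,S(\xi))^2+o(1).$$

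**Lemma 9 (Type II maximum likelihood).** *Consider at most $e^B$ subspaces $S_\lambda$ of dimension at most $J$, where $B+J\log P=o(P)$. Suppose that $\|g\|_{L^4}\le C_4\|g\|$ on every $S_\lambda$, for a fixed $C_4$. Let $K_\lambda$ be the reproducing kernel of $S_\lambda$ for the $L^2$ inner product. Use mean zero and noise variance $\sigma^2$, and select $\lambda$ by maximising the marginal likelihood. Then the posterior mean satisfies*

$$\mathbb E\|\hat f-f\|^2\le\mathbb E\min_\lambda\operatorname{dist}(f,S_\lambda)^2+o(1).$$

The norm condition holds for polynomials of bounded degree. Indeed, a spherical harmonic $Y$ of degree $k$ satisfies $\|Y\|_{L^4}\le3^{k/2}\|Y\|$ (Beckner, 1992).

**Part (a).** Use the single space $\mathcal P_\ell$ of polynomials of degree at most $\ell$. It has dimension $O(d^\ell)$ and contains $f-f_{>\ell}$. Lemma 9 gives $\limsup R(0)\le\tau_\ell$.

**Part (b).** Let $\mu$ be the narrowest hidden layer, which we may again take to be independent of $d$. Define the $H_*\times d$ matrices

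$$U=\frac{W^{(\mu)}\cdots W^{(1)}}{\sqrt{H_{\mu-1}\cdots H_1}},\qquad\xi=\sqrt\rho\,U+\sqrt{1-\rho}\,Z,$$

where $Z$ is an independent standard normal matrix. With respect to the standard normal law,

$$\iota=-\tfrac12dH_*\log(1-\rho)+\tfrac12\big(|\xi|^2-|Z|^2\big). \tag{12}$$

Lemma 6, applied to each column of $U$, gives $|U|^2/(dH_*)\to1$ in $L^1$. So $\iota/(dH_*)\to-\frac12\log(1-\rho)$ in probability. Choose $\rho>0$ making this limit less than $\beta$.

Fix $k>\ell$ with $a_{\mu,k}\ne0$. Let $S(\xi)$ be spanned by $\mathcal P_\ell$ and the $H_*$ functions $h_k((\xi x)_i)$. With $t$ as in (11), this space contains

$$g(x)=\sum_it_i\,h_k\big((\xi x)_i\big).$$

Lemma 6 gives $\mathbb E[g(x)g(x')]\to(x\cdot x')^k$. It also gives $\mathbb E\langle f,g\rangle\to c_*\ne0$, by the recursion (10) with $r_\mu=k$, all other $r_\nu=1$, and $c_\mu$ multiplied by $\sqrt\rho$.

Expand $g(x)$ in Hermite polynomials of the normal vector $(W^{(1)}x,Zx)$. As in (8), the limit of its covariance shows that its components of order at most $\ell$ vanish in mean square. Hence $\mathbb E\langle f_{>\ell},g\rangle\to c_*$, and

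$$\mathbb E\operatorname{dist}(f,S(\xi))^2\le\mathbb E\|f_{>\ell}-c_*g\|^2\to\tau_\ell-c_*^2 .$$

The dimension is $H_*+O(d^\ell)$ and $dH_*=o(P)$, so Lemmas 8 and 9 apply.

**Part (d).** Let $\xi=\sqrt\rho\,\theta+\sqrt{1-\rho}\,Z$ with $Z\in\mathbb R^N$, and let $f_\xi$ be the network with parameters $\xi$. As in (12), $\iota/N\to-\frac12\log(1-\rho)$. By Lemma 6, $\mathbb E\|f-f_\xi\|^2$ converges to a continuous function of $\rho$ that vanishes at $\rho=1$.

Let $g$ be $f_\xi$ truncated to $[-L,L]$. Given $\eta>0$, we can choose $\rho<1$ and $L$ such that $\limsup\mathbb E\|f-g\|^2\le\eta^2$. Let $S(\xi)$ be the span of $g$ if $\|g\|\ge\eta$, and $\{0\}$ otherwise. Then $\operatorname{dist}(f,S(\xi))\le\|f-g\|+\eta$, and the norm condition holds with $C_4=L/\eta$. Lemmas 8 and 9 give $\limsup R(CN)\le4\eta^2$ for any $C>-\frac12\log(1-\rho)$.

This completes the proof of Theorem 3. ∎

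**Proof of Corollary 4.** Given the training inputs, the mutual information between $\theta$ and $\hat\lambda$ is at most that between the labels and $\hat\lambda$, which is at most $B$. By the chain rule, the same bound holds for one weight matrix given the other parameters. This is the only property of $B$ used in Sections 4.2 and 4.3. The lower bounds thus hold for $\hat f_{\hat\lambda}\in V_{\hat\lambda}$, and by Jensen's inequality for a posterior draw.

For the overall posterior mean $\bar f$, we have $\|f-\bar f\|^2\ge2\langle f,\psi\rangle-\|\psi\|^2-2\langle\bar f,\psi\rangle$. Since $\hat\lambda$ and $\theta$ are independent given the data,

$$\mathbb E\langle\bar f,\psi\rangle=\mathbb E\langle\hat f_{\hat\lambda},\Pi\psi\rangle\le\big(\mathbb E\|\hat f_{\hat\lambda}\|^2\;\mathbb E\|\Pi\psi\|^2\big)^{1/2}.$$

This replaces (2). Finally, the posterior mean of the finite network minimises the risk over all predictors, so its risk vanishes by (d). ∎

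## 5 Proof of the exact trade-off

At budget $\beta d$ the hyperparameters reveal a positive fraction of the weights. We show that, after revealing $o(d)$ further nats, the remaining uncertainty is sub-Gaussian. A polynomial of degree greater than $\ell$ in this residual is then spread over too many directions for the kernel to fit.

**Lemma 10 (Sub-Gaussian pieces).** *Let $\nu$ be a finite measure on a Euclidean ball $\{|w|\le r\}$, and let $a,\eta>0$. Then $\nu$ is the sum of a measure of mass less than $\eta$ and finitely many pieces, each of mass at least $\eta e^{-ar^2/2}$. Each piece, normalised to a probability measure, has a mean $m$ such that*

$$\mathbb E\,e^{v\cdot(w-m)}\le e^{|v|^2/(2a)}\qquad\text{for all }v. \tag{13}$$

**Proof.** Suppose the measure $\nu'$ that remains has mass at least $\eta$. The function $\Phi(m)=\int e^{-a|w-m|^2/2}\,d\nu'(w)$ is continuous and vanishes at infinity. Let $m$ maximise it, and remove the piece $e^{-a|w-m|^2/2}\nu'$. Its mass is $\Phi(m)\ge\Phi(0)\ge\eta e^{-ar^2/2}$, so the procedure terminates. The inequality $\Phi(m+v/a)\le\Phi(m)$ is exactly (13), which forces $m$ to be the mean. ∎

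### 5.1 The lower bound

Condition on the training inputs. This fixes at most $e^{\beta d}$ subspaces $V_\lambda$ of dimension at most $P+1$. Both $(\mathbb E\min_\lambda\operatorname{dist}(f,V_\lambda)^2)^{1/2}$ and $\mathcal E_\ell(Q)^{1/2}$ are 1-Lipschitz functions of $\Psi$ in Gaussian $L^2$. We may therefore assume that $\Psi=\sum_{k\le L}\mathcal I_k(T_k)$ is a polynomial, with each $T_k$ symmetric. All error terms below are uniform over the subspaces and the pieces.

*Expansion of the target.* Embed $L^2$ of the sphere isometrically in Gaussian $L^2$ by writing $x=z/|z|$, with $z\sim\mathcal N(0,I_d)$. Put $w=W/\sqrt d$. The event $\Omega=\{|ww^\top-I|\le d^{-1/3}\}$ has probability tending to one.

For $H\times d$ matrices $m$ and $u$, let $T_{k,j}(m,u)\in(\mathbb R^d)^{\otimes k}$ be obtained by applying $m^\top$ to $k-j$ indices of $T_k$ and $u^\top$ to the other $j$. With $\mathcal I_k$ now taken in the variable $z$, define

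$$F_{k,j}=\binom kj\mathcal I_k\big(T_{k,j}(m,u)\big),\qquad F=\sum_{k}\sum_{j=0}^kF_{k,j},\qquad\psi=\sum_k\sum_{j>\ell}F_{k,j}.$$

The function $F$ depends only on $m+u$, and equals $\Psi((m+u)z)$ when $m+u$ has orthonormal rows. On $\Omega$, the matrix $w_0=(ww^\top)^{-1/2}w$ has orthonormal rows and is within $o(1)$ of $w$. Moreover $\sqrt d\,wz/|z|-w_0z\to0$ in every $L^p$. Hence $\|f-F\|=o(1)$ whenever $m+u=w\in\Omega$.

The inner products of the $F_{k,j}$ are fixed polynomials in the entries of $mm^\top$, $mu^\top$ and $uu^\top$. Suppose these three matrices equal $Q$, $0$ and $I-Q$. Then $mz$ and $uz$ are independent, and $F_{k,j}$ is the component of $\Psi(mz+uz)$ of Hermite degree $k-j$ in $mz$ and $j$ in $uz$. In that case

$$\langle F,\psi\rangle=\|\psi\|^2=\mathcal E_\ell(Q). \tag{14}$$

In particular $\mathcal E_\ell$ is continuous in $Q$. By uniform approximation this also holds for general $\Psi$, so the minimum in the theorem is attained.

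*Decomposition of the prior.* Partition $\Omega$ according to which $V_\lambda$ is nearest to $f$. Apply Lemma 10 to the law of $w$ restricted to each cell, with

$$r^2=2H,\qquad a=d/\log d,\qquad\eta=e^{-\beta d}/d.$$

The remainders have total mass at most $1/d$, and each piece has mass at least $e^{-\beta d-o(d)}$.

Fix one normalised piece $\pi$, with mean $m$, and put $u=w-m$. Both $m$ and $u$ are bounded. Let $u'$ be an independent copy of $u$. By (13), the entries of $mu^\top$ are $O(a^{-1/2})$ in every $L^p$. Conditioning on $u'$ gives the same bound for $uu'^\top$. It follows that $uu^\top=I-mm^\top+o(1)$ in every $L^p$.

*The piece obeys the budget.* The matrix $\Sigma=\mathbb E_\pi[uu^\top]$ is the average covariance of the $d$ columns of $W$. Subadditivity of entropy, the maximum entropy property of the normal law, and concavity of $\log\det$ bound the differential entropy of $W$ by $\frac d2\log\det(2\pi e\Sigma)$.

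Under the piece we also have $\mathbb E|W|^2=Hd+o(d)$. Its relative entropy from the prior is therefore at least $-\frac d2\log\det\Sigma-o(d)$. On the other hand, its density with respect to the prior is at most $e^{\beta d+o(d)}$. Thus

$$\det\Sigma\ge e^{-2\beta}-o(1).$$

Since $\Sigma=I-mm^\top+o(1)$, compactness shows that $mm^\top$ is within $o(1)$ of some $Q$ that is feasible in the theorem. By (14) and continuity,

$$\mathbb E_\pi\langle f,\psi\rangle=\mathcal E_\ell(Q)+o(1),\qquad\mathbb E_\pi\|\psi\|^2=\mathcal E_\ell(Q)+o(1).$$

*The subspace misses the test function.* Let $\Pi$ project onto the subspace belonging to this cell. The operator $\mathcal I_k^*\Pi\,\mathcal I_k$ has rank at most $P+1$ and operator norm at most $k!$. Cauchy–Schwarz for the trace inner product gives

$$\mathbb E_\pi\|\Pi F_{k,j}\|^2\le C\sqrt P\,\Big(\mathbb E\big(T_{k,j}(m,u)\cdot T_{k,j}(m,u')\big)^2\Big)^{1/2}.$$

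The inner product on the right is homogeneous of degree $j$ in the entries of $uu'^\top$, with bounded coefficients. The bound is therefore $O(\sqrt{Pa^{-j}})$, which vanishes for $j>\ell$.

By (2), $\mathbb E_\pi\|f-\Pi f\|^2\ge\mathcal E_\ell(Q)-o(1)$. The pieces have total mass $1-o(1)$, and summing over them proves the lower bound.

### 5.2 The upper bound

Suppose first that $\beta>0$. By continuity it suffices to consider $Q$ with $\det(I-Q)>e^{-2\beta}$. Write $W=\xi+U$, where $\xi$ and $U$ are independent and have independent columns with laws $\mathcal N(0,Q)$ and $\mathcal N(0,I-Q)$. With respect to the marginal law of $\xi$, the log density $\iota$ is a sum of $d$ independent, identically distributed terms. Their mean is $-\frac12\log\det(I-Q)<\beta$.

Choose a polynomial $p$ within $\varepsilon$ of the infimum defining $\mathcal E_\ell(Q)$, and let $L$ be its degree. Let $S(\xi)$ be spanned by products of a polynomial of degree at most $L$ in $\xi x$ with a member of $\mathcal P_\ell$. This space has dimension $O(d^\ell)$ and contains $p(\xi x,Ux)$.

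For each unit $x$, the pair $(\xi x,Ux)$ has exactly the law used to define $\mathcal E_\ell(Q)$. Hence

$$\mathbb E\operatorname{dist}(f,S(\xi))^2\le\mathcal E_\ell(Q)+\varepsilon.$$

Since $\kappa>1$, Lemmas 8 and 9 apply, with $\theta=W$. For $\beta=0$, take $Q=0$ and the single space $\mathcal P_\ell$. This proves Theorem 5. ∎

## 6 Desirability of kernel learning and limits of the results

The results say what hyperparameters can be expected to do on data generated by a wide network. Shared variances and length scales leave the limiting risk on its plateau. So does one relevance weight per input coordinate, stored to $O(\log d)$ bits, and so does a learnt linear projection of rank $o(H_*/\log d)$ at that precision. A deep kernel can reach small error only if its feature map carries a constant fraction of a nat per weight of the network that generated the data.

The first threshold is tied to Gaussian process behaviour itself. In Section 4.2 the width enters only through a fourth cumulant of order $1/H_*$. The closer the prior is to Gaussian in this sense, the more information is needed to exploit the difference.

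The results have limits. Inputs are uniform on a high-dimensional sphere and the depth is fixed. Targets that depend on a few coordinates have short descriptions, and tuning can be much more effective for them. The constants in parts (c) and (d) of Theorem 3 do not match, and $c$ necessarily depends on $\kappa$ because $\tau_\ell\to0$ as $\ell\to\infty$. We obtain the exact curve only at fixed width. The bound for a posterior mean averaged over hyperparameters needs the moment condition in Corollary 4. Finally, the upper bounds search an exponentially large family and make no claim of computational efficiency.

## 7 Conclusions

We have determined how far learning the kernel can compensate for the absence of learnt features in the Gaussian process limit of a deep network. The first gain appears at a budget equal, up to constants, to the input dimension times the narrowest width. Small error needs a budget proportional to the number of weights, at every polynomial sample size. At fixed width the full trade-off is given by a log-determinant variational problem, and an optimal kernel stores a compressed copy of the first layer.

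## Appendix A. Proofs of auxiliary results

**Proof of Lemma 6.** Jensen's inequality and induction bound every moment of $\Sigma_\mu$ uniformly in the widths. The map $\bar G_\mu(\Sigma)=\mathbb E\,G_\mu(\Sigma^{1/2}Z,\Sigma)$ is continuous by dominated convergence, and

$$\mathbb E|\Sigma_{\mu+1}-\bar G_\mu(\Sigma_\mu)|^2=O(1/H_\mu).$$

Induction gives convergence in probability, and the moment bounds upgrade it to $L^p$.

Now let the $G_\mu$ be polynomials. Expand a monomial in the entries of $\Sigma_{\mu+1}$ as an average over tuples of units. Tuples with a repeated unit form a proportion $O(1/H_\mu)$, and the others factorise given $\Sigma_\mu$. Thus

$$\mathbb E\,q(\Sigma_{\mu+1})=\mathbb E\,q(\bar G_\mu(\Sigma_\mu))+O(1/H_\mu).$$

Gaussian moments are polynomials in the covariance, so $q\circ\bar G_\mu$ is again a polynomial. Induction finishes the proof. ∎

**Proof of Lemma 8.** Draw $\lfloor e^B\rfloor$ independent points from the reference measure. Given $\theta$, inspect them in turn, accepting $\xi_\lambda$ with probability

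$$e^{\iota(\theta,\xi_\lambda)-B'}\,\mathbf 1\{\iota(\theta,\xi_\lambda)\le B'\}.$$

Each trial succeeds with probability $e^{-B'}\Pr(\iota\le B'\mid\theta)$. Some trial therefore succeeds with probability tending to one. The first accepted point has the law of $\xi$ given $\theta$ and $\iota\le B'$. So its joint law with $\theta$ is within $o(1)$ of that of $(\xi,\theta)$ in total variation.

The squared distances are bounded by $\|f\|^2$, which is uniformly integrable. The claim thus holds on average over the random points, and hence for some choice of them. ∎

**Proof of Lemma 9.** Let $\hat L(g)=P^{-1}\sum_i(y_i-g(x_i))^2$, and let $\Phi_\lambda$ be the design matrix of an orthonormal basis of $S_\lambda$. Up to a constant, minus twice the log marginal likelihood is

$$\min_{g\in S_\lambda}\big\{\sigma^{-2}P\hat L(g)+\|g\|^2\big\}+\log\det\big(I+\sigma^{-2}\Phi_\lambda^\top\Phi_\lambda\big),$$

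and the minimiser is the posterior mean. The last term is non-negative. For fixed $\lambda$, Jensen's inequality bounds its expectation by $J\log(1+P/\sigma^2)$. Comparison with the projection of $f$ on its nearest subspace gives

$$\mathbb E\hat L(\hat f)\le\sigma^2+\mathbb E\min_\lambda\operatorname{dist}(f,S_\lambda)^2+o(1). \tag{15}$$

We use the following theorem of Oliveira (2016). Suppose the $L^4$ norm is at most $C_4$ times the $L^2$ norm on a $p$-dimensional space of random variables. Then, with probability at least $1-\delta$, the empirical second moment over $P$ independent samples of every member of the space is at least

$$1-C\,C_4^2\sqrt{\big(p+\log(2/\delta)\big)/P}$$

times its true second moment, where $C$ is universal. We take $\delta=e^{-B}P^{-4}$ and a union bound over $\lambda$.

First apply this to the spaces $S_\lambda$. The fitted values are a contraction of the label vector $y$. So $\|\hat f\|^2\le2|y|^2/P$ outside an event of probability $P^{-4}$, for large $d$. Comparison with $g=0$ always gives $\|\hat f\|^2\le|y|^2/\sigma^2$. By the eighth moment bound, $\mathbb E\|\hat f\|^4=O(1)$, and so $\|\hat f-f\|^2$ is uniformly integrable.

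Next fix $r$ and condition on an $f$ with $\|f\|_{L^4}\le r$. Let $Y=f(x)+\sigma\epsilon$. For $g\in S_\lambda$ we have $\|Y-g\|_{L^2}\ge\sigma$ and

$$\|Y-g\|_{L^4}\le(1+C_4)\|Y\|_{L^4}+C_4\|Y-g\|_{L^2}.$$

The span of $Y$ and $S_\lambda$ therefore satisfies the norm condition, with a constant depending only on $C_4$, $r$ and $\sigma$. Hence, with probability tending to one,

$$\sigma^2+\|\hat f-f\|^2\le(1+o(1))\,\hat L(\hat f).$$

Combine this with (15) and uniform integrability. Letting $d\to\infty$ and then $r\to\infty$ proves the lemma. ∎
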